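# On Eliminating Copying from Elementary Formal Systems: A Collapse of the k-Bounded Hierarchy over One Letter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakakibara's extended simple formal systems add conjunction and copying to context-free grammars, and he asserts that the $k$-bounded systems form a strictly increasing hierarchy. We show that conjunction can simulate copying over a one-letter alphabet, and more generally for languages contained in $a_1^*\cdots a_m^*$ with distinct letters $a_i$. For such languages the hierarchy collapses to its second level, which consists of the conjunctive languages. This follows from a dichotomy for least solutions of systems over sets of positive integers with union, intersection and addition. Recursive multiplication by finitely many positive rational constants defines no new set if every constant is at least 1, and defines non-recursive sets otherwise.

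## 1 Introduction

We consider how much a grammar gains from being able to copy. In [14] Sakakibara introduces the *extended simple formal systems* (ESFSs), a subclass of Smullyan's elementary formal systems [15]. They have copying axioms such as $P(xxx)\leftarrow Q(x)$, as do Arikawa's simple formal systems [2]. They also have conjunctions such as $P(x)\leftarrow Q(x)\,\&\,R(x)$. Extending an algorithm of Angluin [1], he learns $k$-bounded ESFSs in polynomial time, with an exponent that grows with $k$. He then asserts without proof that no fixed $k$ suffices for all ESFSs, and that each increase of $k$ gives new languages. The assertion does not specify the alphabet.

ESFSs without copying are equivalent to Okhotin's conjunctive grammars [13]. Over one letter these are already powerful. Jeż [6] shows that they define every set of numbers whose base-$p$ notations form a regular language. Jeż and Okhotin extend this to notations accepted by trellis automata [7], and also define an EXPTIME-complete set [8]. The same class of sets has recently appeared in temporal description logic [4]. These constructions work with the digits in one fixed base, whereas an ESFS can combine multiplication by 2, 3 and 5 with sums and intersections in a single recursion.

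We show that, over one letter, every ESFS has an equivalent conjunctive grammar. Hence there is a 2-bounded standard form, and Sakakibara's assertion fails for this alphabet. The collapse extends to languages contained in $a_1^*\cdots a_m^*$ with distinct letters. We make no claim about arbitrary languages over two or more letters.

We also determine how far the elimination extends to axioms $P(x^\alpha)\leftarrow Q(x^\beta)$ over one letter, which multiply lengths by a rational number. They can always be eliminated if $\alpha/\beta\ge1$. Any ratio below 1 makes non-recursive languages definable. Conjunction is essential: without it, the one-letter hierarchy grows at level $k\ge3$ exactly when $k$ is prime.

The difficulty lies in the recursion. To multiply an already defined set by an integer $m$, one multiplies all constants of its grammar by $m$. But if the definition of $X$ refers to $mX$, then that of $mX$ refers to $m^2X$, and so on. We keep all of these infinitely many copies. They become geometrically sparser, so they fit into finitely many sets, where they are told apart by the number of trailing zeros in a prime base.

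Two ingredients come from earlier work. Filtering sums by their digit patterns is due to Jeż [6]. Jeż and Okhotin [9] interleave finitely many unknowns in one set, using arithmetic progressions.

## 2 Preliminaries

### 2.1 Elementary Formal Systems

A *term* is a string of terminal symbols and variables. An *elementary formal system* (EFS) $E$ is a finite set of axioms
$$P(t)\leftarrow Q_1(t_1)\,\&\cdots\&\,Q_n(t_n)\qquad(n\ge0),$$
where $t,t_1,\dots,t_n$ are terms. All predicates here are monadic. An instance of an axiom is obtained by substituting terminal strings, possibly empty, for its variables. The language $L(E,P)$ consists of the strings $w$ such that $P(w)$ has a finite derivation from instances of axioms.

An EFS is an *ESFS* if, in each axiom, every $t_i$ is a variable, and the same variables occur in the premises as in $t$. It is a *simple formal system* (SFS) if moreover the $t_i$ are distinct. An ESFS is *$k$-bounded* if each axiom has at most $k$ premises and at most $k$ occurrences of variables in $t$.

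A language is *conjunctive* if it is defined by an ESFS in which no conclusion repeats a variable. With auxiliary predicates, the axioms of such a system reduce to the forms
$$P(w)\leftarrow,\qquad P(xy)\leftarrow Q(x)\,\&\,R(y),\qquad P(x)\leftarrow Q(x)\,\&\,R(x).$$
These are conjunctive grammar rules [13] in another notation. In particular, every conjunctive language has a 2-bounded ESFS.

### 2.2 Systems over Sets of Numbers

Let $\mathbb N=\{1,2,\dots\}$. For $A,B\subseteq\mathbb N$ and a positive rational $\kappa$, put
$$A+B=\{x+y\mid x\in A,\ y\in B\},\qquad \kappa A=\{\kappa x\mid x\in A\}\cap\mathbb N .$$
We call the second operation *scaling*. We write $A+c$ for the translate of $A$ by an integer $c\ge0$.

Let $\Lambda$ be a finite set of positive rationals. A *$\Lambda$-system* is a finite set of inclusions $X\supseteq e$. Here $X$ is an unknown, and $e$ is built from unknowns and singletons by $\cup$, $\cap$, $+$ and scalings by members of $\Lambda$. The least solution consists of the memberships having a finite derivation. Let $\mathcal D(\Lambda)$ be the class of components of least solutions. A set in $\mathcal D(\Lambda)$ may be used as a constant, by appending its system.

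With auxiliary unknowns, every system can be put in a *normal form* whose inclusions are
$$X\supseteq\{1\},\qquad X\supseteq Y\cap Z,\qquad X\supseteq Y+Z,\qquad X\supseteq\kappa Y .$$

A set $A\subseteq\mathbb N$ is *conjunctive* if $\{a^n\mid n\in A\}$ is. Since empty rules can be removed from conjunctive grammars [13], the conjunctive sets are exactly the members of $\mathcal D(\emptyset)$. They are recursive. We quote two results, both of which are effective.

**Proposition 1 ([6])** *If the base-$p$ notations of the members of $A$ form a regular language, for some $p\ge2$, then $A$ is conjunctive.*

**Proposition 2 ([7])** *The same holds if the notations, written without leading zeros, form a language accepted by a trellis automaton. In particular it holds if they form a linear context-free language.*

The next lemma is a standard splitting into residue classes.

**Lemma 3** *If $A$ is conjunctive and $1\le c\le N$ are integers, then $\{x\in\mathbb N\mid Nx-c\in A\}$ is conjunctive.*

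*Proof.* Take a system for $A$ in normal form. For each unknown $X$ and each $0\le r<N$, introduce an unknown $X^r$ for $\{x\ge0\mid Nx+r\in X\}$. Singletons and intersections are translated residue by residue. The inclusion $X\supseteq Y+Z$ becomes
$$X^{(r+r')\bmod N}\supseteq Y^r+Z^{r'}+\lfloor (r+r')/N\rfloor\qquad(0\le r,r'<N).$$
This is a conjunctive grammar, possibly with empty rules. The required set is $A^{N-c}+1$. Q.E.D.

### 2.3 Aligned Sums

Let $p$ be a prime. If $n=p^iu$ with $p\nmid u$, we call $i=\nu(n)$ the *valuation* of $n$, and $u$ its *unit part*. For $c\not\equiv0\pmod p$, let $U_c$ be the set of positive integers whose unit part is congruent to $c$ modulo $p$. For $c\ge1$, let $G_c=\{cp^i\mid i\ge0\}$. These sets are conjunctive by Proposition 1.

**Lemma 4** *Let $x\in U_c$ and $y\in U_d$. If $x+y\in U_e$ with $e\not\equiv c,d\pmod p$, then $\nu(x)=\nu(y)$. Consequently, if $A\subseteq U_c$, $B\subseteq U_d$ and $c+d\not\equiv0\pmod p$, then the set*
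$$A\oplus B:=(A+B)\cap U_{c+d}$$
*equals $\{x+y\mid x\in A,\ y\in B,\ \nu(x)=\nu(y)\}$. Each of these sums has the valuation of its summands.*

*Proof.* If $\nu(x)<\nu(y)$, then $x+y\in U_c$. If $\nu(y)<\nu(x)$, then $x+y\in U_d$. If the valuations agree and $c+d\not\equiv0$, then the unit part of $x+y$ is the sum of the two unit parts. Q.E.D.

## 3 From Formal Systems to Sets of Numbers

An EFS is *hereditary* [11] if, in every axiom, the term of each premise is a substring of the term of the conclusion. We call it *1-hereditary* if, in addition, each premise contains at most one distinct variable. Every ESFS is 1-hereditary. Provability in a hereditary EFS is decidable, since a derivation of $P(w)$ uses only substrings of $w$.

**Example 1** Let the alphabet be $\{a\}$, and identify strings with their lengths.

1. The ESFS
$$P(a)\leftarrow,\quad P(x^2a)\leftarrow P(x),\quad P(x^3a)\leftarrow P(x),\quad P(x^6a)\leftarrow P(x)$$
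defines the closure of $\{1\}$ under $2x+1$, $3x+1$ and $6x+1$. Sets of this kind are studied by Klarner and Rado [10].

2. The system
$$P(a)\leftarrow,\quad P(xxx)\leftarrow P(xx),\quad P(xxxaa)\leftarrow P(xxa)$$
is 1-hereditary but is not an ESFS. It defines the orbit $1,2,3,5,8,12,\dots$ of $n\mapsto\lceil 3n/2\rceil$.

Both sets will turn out to be conjunctive.

**Proposition 5** *From a 1-hereditary EFS $E$ over $\{a\}$ one can compute $s\ge1$, a finite set $\Lambda$ of rationals greater than 1, and a $\Lambda$-system which defines*
$$X_P=\{n\in\mathbb N\mid a^{n+s}\in L(E,P)\}$$
*for every predicate $P$.*

*Proof.* In terms of lengths, the conclusion of an axiom is $P(c+\sum_i\alpha_ix_i)$. A premise containing $x_i$ is $Q(\beta x_i+d)$, where $1\le\beta\le\alpha_i$ and $0\le d\le c$. We take $s$ larger than every such $c$, and subject to one further lower bound below.

Split each axiom into finitely many cases, by either fixing each variable to a value at most $s$ or requiring it to exceed $s$. Evaluate the premises that are now ground. Discard the case if one is false, and delete them otherwise. After renumbering, the conclusion is $P(c'+\sum_{i=1}^r\alpha_ix_i)$, with $c'\ge c$ and all $x_i>s$. If $r=0$, add $X_P\supseteq\{c'-s\}$ provided that $c'>s$.

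Suppose $r\ge1$. Let $W_i$ be the set of numbers $\alpha_ix+c-s$ such that $x>s$ satisfies all premises on $x_i$. This case of the axiom is expressed by
$$X_P\supseteq W_1+\cdots+W_r+(c'-c)+(r-1)(s-c).$$
To express $W_i$, start with the progression $\{\alpha_ix+c-s\mid x>s\}$. For each premise $Q(\beta x_i+d)$, intersect it with the image of $X_Q$ under the injective affine map
$$\beta x+d-s\ \longmapsto\ \alpha_ix+c-s .$$

If $\alpha_i=\beta$, we use $X_Q+(c-d)$ for this image. If $\alpha_i>\beta$, choose $0\le e<\beta$ with $\beta\mid s-d-e$, and use
$$\tfrac{\alpha_i}{\beta}(X_Q+e)+f,\qquad f=c-s+\tfrac{\alpha_i}{\beta}(s-d-e).$$
On the progression, this set agrees with the image. The number $f$ is an integer, and it is non-negative for all large $s$ because $\alpha_i/\beta>1$. This is the remaining requirement on $s$.

Induction on derivations, in each direction, shows that the sets $X_P$ form the least solution. Q.E.D.

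## 4 Eliminating a Scaling Factor

In this section we remove one factor $\lambda>1$ from a $(\Lambda\cup\{\lambda\})$-system, where all members of $\Lambda$ exceed 1. Fix the following parameters, in this order:

- an integer $q\ge2$ such that $\kappa q$ is an integer for every $\kappa\in\Lambda$;
- a prime $p>3q$ such that $p>\kappa q$ for every $\kappa\in\Lambda$;
- an integer $J\ge1$ such that $\lambda^J\ge p$.

The denominators of the members of $\Lambda$ divide $q$, so they are prime to $p$. For $j\ge0$ put
$$g_j=p^{\lfloor j/J\rfloor}.$$
Then $g_j\mid g_{j+1}$ and $g_j\le\lambda^j$.

The $j$-th copy of the system will be stretched by a factor proportional to $\lambda^j$ and rounded to multiples of $g_j$. The next three subsections store all the copies in finitely many sets, locate the stretched integers in each copy, and correct the rounding errors.

### 4.1 Layered Systems

A *layered set* is a sequence $\mathbf A=(A_j)_{j\ge0}$ with $A_j\subseteq g_j\mathbb N$. We call the members of $g_j\mathbb N$ the *points of layer $j$*. A *layered system* is a finite system of inclusions for unknown layered sets, using the following constants and operations.

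1. The operations $\cup$, $\cap$, $+$ and scaling by $\kappa\in\Lambda$, applied in each layer separately.
2. The constant $\mathbf g=(\{g_j\})_{j\ge0}$, and the constants $(A,\emptyset,\emptyset,\dots)$ with $A$ ultimately periodic.
3. The operation $\mathrm{down}(\mathbf A)_j=A_{j+1}$.
4. The operation given by $\mathrm{up}(\mathbf A)_0=\emptyset$ and $\mathrm{up}(\mathbf A)_{j+1}=(A_j\cap g_{j+1}\mathbb N)+g_{j+1}$.

Scaling by $\kappa\in\Lambda$ preserves divisibility by $g_j$, since its denominator is prime to $p$. A layered set is *definable* if it is a component of the least solution of a layered system.

**Lemma 6** *If $\mathbf A$ is definable, then $\{pn-q\mid n\in A_0\}\in\mathcal D(\Lambda)$.*

*Proof.* Encode a layered set $\mathbf A$ by the $J$ ordinary sets
$$A^{(r)}=\{pn-qg_j\mid j\equiv r\ (\mathrm{mod}\ J),\ n\in A_j\}\qquad(0\le r<J).$$
The code $pn-qg_j$ has valuation $\lfloor j/J\rfloor$ and unit part $p(n/g_j)-q$. Thus it lies in $U_{-q}$, and together with $r$ it determines $j$ and $n$. We express each constant and operation on the codes.

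*Union, intersection and constants.* Union and intersection act componentwise. Every component of $\mathbf g$ is $G_{p-q}$. The components of the other constants are ultimately periodic.

*Addition.* Component $r$ of $\mathbf A+\mathbf B$ is
$$(A^{(r)}\oplus B^{(r)})\oplus G_q .$$
By Lemma 4, the first sum combines exactly the codes from a common layer $j$, and gives $p(n+n')-2qg_j$. The second sum adds $qg_j$.

*Scaling.* Component $r$ of $\kappa\mathbf A$ is
$$(\kappa A^{(r)})\oplus G_{\kappa q-q}.$$
Indeed, $\kappa(pn-qg_j)$ is an integer exactly when $\kappa n$ is. In that case it lies in $U_{-\kappa q}$ and has the valuation of $g_j$. Since $0<\kappa q-q<p$, Lemma 4 applies and gives $p\kappa n-qg_j$.

For the last two operations, let $V$ be the set of numbers whose unit part is congruent to $-q$ modulo $p^2$. It is conjunctive by Proposition 1.

*Down.* For $r<J-1$, component $r$ of $\mathrm{down}(\mathbf A)$ is $A^{(r+1)}$. We claim that component $J-1$ is
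$$\big((A^{(0)}\oplus G_{q-1})+G_{p-q}\big)\cap V .$$
The inner sum consists of the numbers $pn-g$ with $g=p^i$ and $n\in A_{iJ}$. Add $(p-q)g'$, where $g'$ is a power of $p$. There are four cases.

- If $g'>g$, the unit part is $-1$ modulo $p$.
- If $g'=g$, the unit part is $-1-q$ modulo $p$.
- If $g'\le g/p^2$, the unit part is $p-q$ modulo $p^2$.
- If $g'=g/p$, the sum is $pn-qg'$, with unit part $p^2(n/g)-q$.

Only the last case gives a member of $V$. It is available exactly when $i\ge1$, and it gives the code of $n$ in layer $iJ-1$.

*Up.* For $r\ge1$, component $r$ of $\mathrm{up}(\mathbf A)$ is $(A^{(r-1)}\oplus G_{p-q})\oplus G_q$, as in the addition of $\mathbf g$. With $m=p(p-2q)+q$, we claim that component 0 is
$$\Big(\big((A^{(J-1)}\cap V)+G_m\big)\cap U_{-2q}\Big)\oplus G_q .$$
A code $pn-qg_j$ with $j\equiv J-1$ lies in $V$ exactly when $g_{j+1}=pg_j$ divides $n$. We have $G_m\subseteq U_q$, and $-2q\not\equiv\pm q\pmod p$ because $p>3q$. By Lemma 4, only the summand $mg_j$ can bring this code into $U_{-2q}$. It does so, since the sum is
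$$p(n+g_{j+1})-2qg_{j+1}.$$
The last operation adds $qg_{j+1}$, and gives the code of $n+g_{j+1}$ in layer $j+1$.

Replace each inclusion of the layered system by these $J$ inclusions. When both systems are iterated from the empty sets, each stage of the new system encodes the corresponding stage of the old one. Hence the same is true of the least solutions. Finally, $\{pn-q\mid n\in A_0\}$ is the intersection of $A^{(0)}$ with the set of non-multiples of $p$. Q.E.D.

### 4.2 Clocks

If $\lambda$ is not an integer, the multiples of $\lambda^j$ need not be integers. We locate them approximately, by repeatedly dividing a counter by $\lambda$ and rounding. The accumulated error is bounded by a geometric series, as in the iterated rounding studied by Odlyzko and Wilf [12].

**Lemma 7** *For every rational $\eta>0$ there is an integer $K\ge1/\eta$ with the following property. Put*
$$\theta_j(y)=\frac{y}{K\lambda^j}.$$
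*Then $\theta_j(g_j)\le\eta$ for all $j$. Further, for every closed interval $I$ with rational endpoints, there is a definable layered set $\mathbf M^I$ such that, for every point $y$ of every layer $j$:*

1. *if $\theta_j(y)\in I+\mathbb Z$, then $y\in M^I_j$;*
2. *if $y\in M^I_j$, then $\theta_j(y)$ is within $\eta$ of $I+\mathbb Z$.*

*Proof.* Write $\lambda=\alpha/\beta$. Choose integers $C\ge2\lambda/(\lambda-1)$ and $K>\max(2C+2,\,2C/\eta)$. Then $\theta_j(g_j)\le1/K\le\eta$.

Define a counter $c_j$ on the points of layer $j$ by
$$c_0(y)=y-1,\qquad c_{j+1}(g_{j+1})=0,\qquad c_{j+1}(y+g_{j+1})=\lfloor c_j(y)/\lambda\rfloor\quad(y\in g_{j+1}\mathbb N).$$
We claim that
$$0\le y/\lambda^j-c_j(y)\le C. \tag{1}$$
In layer 0, and at the first point of every layer, the difference lies in $[0,1]$. At any other point it lies, by induction, between 0 and $C/\lambda+2\le C$. This proves (1). It follows that
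$$|c_j(y+g_j)-c_j(y)|\le C+1. \tag{2}$$

For each residue $r$ modulo $\alpha K$, let $R^r_j$ be the set of points $y$ with $c_j(y)\equiv r\pmod{\alpha K}$. For each residue $r$ modulo $K$, let $S^r_j$ be the set of points $y>g_j$ with $c_j(y)\equiv r\pmod K$. We show that these layered sets form the least solution of
$$
\begin{aligned}
\mathbf S^r&\supseteq(\{y\ge2\mid y-1\equiv r\ (\mathrm{mod}\ K)\},\emptyset,\emptyset,\dots),\\
\mathbf S^{\lfloor r/\lambda\rfloor}&\supseteq\mathrm{up}(\mathbf R^r),\\
\mathbf R^0&\supseteq\mathbf g,\\
\mathbf R^{r+e}&\supseteq(\mathbf R^r+\mathbf g)\cap\mathbf S^{r+e}.
\end{aligned}
$$
Here $0\le r<\alpha K$ and $|e|\le C+1$, and each superscript is reduced to the appropriate modulus.

The first and third inclusions hold by definition. The second holds because adding $\alpha K$ to $c$ adds $\beta K$ to $\lfloor c/\lambda\rfloor$. The fourth holds because, by (2) and $K>2C+2$, an increment of the counter is determined by its residue modulo $K$.

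Conversely, every membership is derivable, by induction on $j$. The first two inclusions give all memberships in the sets $S^r_j$. The last two then give those in the sets $R^r_j$, one point after another.

Let $\mathbf M^I$ be the union of the $\mathbf R^r$ for which $r/K$ is within $\eta/2$ of $I+\mathbb Z$. By (1) we have $|\theta_j(y)-c_j(y)/K|\le\eta/2$, and both assertions follow. Q.E.D.

### 4.3 The Simulation

**Lemma 8** *For every $X\in\mathcal D(\Lambda\cup\{\lambda\})$ there are a definable layered set $\mathbf X$ and integers $1\le h<K$ such that*
$$X=\{x\in\mathbb N\mid Kx-h\in X_0\}.$$

*Proof.* Let $b\ge2$ be an integer bounding the numerators of all members of $\Lambda\cup\{\lambda\}$. It also bounds their denominators and their values. Put
$$\sigma=\frac1{8b^2},\qquad \eta=\frac{\sigma}{b^2},$$
and take $K$, $\theta_j$ and $\mathbf M^I$ from Lemma 7.

The *lag* of a point $y$ of layer $j$ behind a real number $x$ is $x-\theta_j(y)$. The point is *near* $x$ if its lag has absolute value at most $2\sigma$. A point is near at most one integer. For $x\ge1/2$, let $y_j(x)$ be the largest point of layer $j$ whose lag behind $x$ is at least $\sigma$. Consecutive points differ in $\theta_j$ by at most $\eta$, so this lag lies in $[\sigma,\sigma+\eta]$.

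*Correcting errors.* Let $\mathrm{walk}(\mathbf A,\mathbf W)$ denote a fresh unknown $\mathbf Z$ with the inclusion
$$\mathbf Z\supseteq(\mathbf A\cup(\mathbf Z+\mathbf g))\cap\mathbf W .$$
It consists of the points reached by starting in $\mathbf A\cap\mathbf W$ and moving forward through consecutive points of $\mathbf W$. Define
$$\mathrm{snap}(\mathbf A)=\mathrm{walk}\big(\mathbf A,\mathbf M^{[-2b\sigma,\,0]}\big)\cap\mathbf M^{[-\sigma-\eta,\,-\sigma]}.$$
For a starting point $y$ in layer $j$, this operation has two properties.

**(a)** Suppose $x$ is a rational with denominator at most $b$, and $|x-\theta_j(y)|\le3b\sigma$. If snap produces a point from $y$, then $x$ is an integer and that point is near $x$.

**(b)** Suppose $x\in\mathbb N$ and the lag of $y$ behind $x$ lies in $[\sigma,2b\sigma]$. Then snap produces $y_j(x)$ from $y$.

To prove (a), note that at every point of the walk, $\theta_j$ is within $2b\sigma+\eta\le3b\sigma$ of an integer. At the start this integer is within $6b\sigma<1/b$ of $x$, so it equals $x$. It cannot change during the walk, since $6b\sigma+\eta<1$. At the final point, $\theta_j$ is within $\sigma+2\eta\le2\sigma$ of an integer, which must again be $x$.

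To prove (b), note that $y\le y_j(x)$. By Lemma 7, all points from $y$ to $y_j(x)$ belong to $M^{[-2b\sigma,0]}_j$, and $y_j(x)$ belongs to $M^{[-\sigma-\eta,-\sigma]}_j$.

*A starting value.* Put
$$\mathbf H=\mathrm{walk}\big(\mathbf g,\mathbf M^{[0,\,1/2]}\big)\cap\mathbf M^{[1/2-\sigma-\eta,\ 1/2-\sigma]}.$$
This walk visits every point with $\theta_j\le1/2$. It cannot pass $1/2+\eta$, since $1/2+2\eta<1-\eta$. Hence $H_j$ contains $y_j(1/2)$, and all its points are near $1/2$.

*The layered system.* Take a system for $X$ in normal form, and translate its inclusions as follows. We write $\mathbf Y+e\mathbf g$ for the result of adding $\mathbf g$ to $\mathbf Y$ exactly $e$ times.

| Inclusion | Translation |
|---|---|
| $X\supseteq\{1\}$ | $\mathbf X\supseteq\mathrm{snap}(\mathbf H+\mathbf H)$ |
| $X\supseteq Y\cap Z$ | $\mathbf X\supseteq\mathbf Y\cap\mathbf Z$ |
| $X\supseteq Y+Z$ | $\mathbf X\supseteq\mathrm{snap}(\mathbf Y+\mathbf Z)$ |
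| $X\supseteq\lambda Y$ | $\mathbf X\supseteq\mathrm{snap}(\mathrm{down}(\mathbf Y))$ |
| $X\supseteq\kappa Y$, with $\kappa=\alpha/\beta\in\Lambda$ in lowest terms | $\mathbf X\supseteq\mathrm{snap}\big(\kappa\bigcup_{0\le e<\beta}(\mathbf Y+e\mathbf g)\big)$ |

We prove two statements about the least solutions, for every unknown $X$ of the original system.

**(A)** Every point of $X_j$ is near some member of $X$.

**(B)** If $x\in X$, then $y_j(x)\in X_j$ for every $j$.

We prove (A) by induction on derivations in the layered system. The case of intersection follows because a point is near at most one integer. In every other case, compare the input of snap with the exact value given by the original operation. The absolute error in $\theta_j$ is at most

- $4\sigma$ for a sum, including $\mathbf H+\mathbf H$;
- $2\lambda\sigma$ for down, since $\theta_j(y)=\lambda\theta_{j+1}(y)$;
- $\kappa(2\sigma+\beta\eta)$ for scaling by $\kappa$.

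Each bound is at most $3b\sigma$, and the exact value has denominator at most $b$. By (a), an output exists only if the exact value is an integer. That value then belongs to $X$, and the output is near it.

We prove (B) by induction on derivations in the original system, for all $j$ at once. The case of intersection is immediate. In every other case, by (b), it suffices to find an input of snap whose lag behind the exact value lies in $[\sigma,2b\sigma]$.

For a sum $u+v$, including $1/2+1/2$, take $y_j(u)+y_j(v)$. Its lag lies in $[2\sigma,2\sigma+2\eta]$.

For $\lambda u$, take $y_{j+1}(u)$ as a point of layer $j$. Its lag lies in $[\lambda\sigma,\lambda(\sigma+\eta)]$.

For $\kappa u$, choose $0\le e<\beta$ such that $\beta$ divides $y_j(u)+eg_j$. This is possible because $g_j$ is prime to $\beta$. The lag of $\kappa(y_j(u)+eg_j)$ is at most $\kappa(\sigma+\eta)\le2b\sigma$. Since $\kappa\ge1+1/b$, it is at least
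$$\kappa(\sigma-\beta\eta)=\kappa\sigma-\alpha\eta\ \ge\ \sigma+\sigma/b-b\eta=\sigma .$$
This proves (B).

Finally, $y_0(x)=Kx-h$ for $x\in\mathbb N$, where $h=\lceil K\sigma\rceil$ satisfies $1\le h<K$. This point is near $x$ and near no other integer. By (A) and (B), it belongs to $X_0$ exactly when $x\in X$. Q.E.D.

### 4.4 The Collapse

The three lemmas combine to give the main theorem.

**Theorem 9** *If $\Lambda$ is a finite set of rationals, all at least 1, then every set in $\mathcal D(\Lambda)$ is conjunctive. A grammar for it can be computed from its system.*

*Proof.* Scaling by 1 can be omitted. We use induction on the number of factors, the case of no factors being immediate. Assume the theorem for $\Lambda$, and let $X\in\mathcal D(\Lambda\cup\{\lambda\})$. Take $\mathbf X$, $K$ and $h$ from Lemma 8. By Lemma 6, the set $A=\{pn-q\mid n\in X_0\}$ belongs to $\mathcal D(\Lambda)$, so it is conjunctive. Moreover,
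$$X=\{x\in\mathbb N\mid pKx-(ph+q)\in A\},\qquad 1\le ph+q\le pK.$$
By Lemma 3, $X$ is conjunctive. Every step is effective. Q.E.D.

**Corollary 10** *Over a one-letter alphabet, 1-hereditary EFSs, ESFSs and 2-bounded ESFSs all define exactly the conjunctive languages. If $\mathcal C_k$ denotes the class of one-letter languages of $k$-bounded ESFSs, then*
$$\mathcal C_1\subsetneq\mathcal C_2=\mathcal C_3=\mathcal C_4=\cdots .$$

*Proof.* By Proposition 5 and Theorem 9, the language of a 1-hereditary EFS is the union of a finite set and a language $a^sL$ with $L$ conjunctive. Hence it is conjunctive. The reverse inclusions were noted in Sections 2.1 and 3.

A 1-bounded ESFS is a linear context-free grammar, so its one-letter language is regular. The non-regular language $\{a^{2^n}\mid n\ge0\}$ is defined by $P(a)\leftarrow$ and $P(xx)\leftarrow P(x)$. Q.E.D.

**Corollary 11** *Let $a_1,\dots,a_m$ be distinct letters, and let $\Gamma=a_1^*\cdots a_m^*$. For every ESFS $E$ and predicate $P$, the language $L(E,P)\cap\Gamma$ is conjunctive. In particular, every ESFS language contained in $\Gamma$ has a 2-bounded ESFS.*

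*Proof.* First add to $E$ all axioms obtained by erasing some variables whose premises hold for the empty string, and deleting those premises. The languages do not change, and now only non-erasing substitutions are needed.

Cut the term $t$ of each conclusion at every boundary that does not lie between two occurrences of the same variable. Different pieces share no variable. Call a piece of length greater than one a *block*. Any two adjacent symbols of a block lie in a substring $x\cdots x$ bounded by two occurrences of one variable.

If $w$ is non-empty and $wuw\in\Gamma$, then $wuw$ is a power of one letter. Also, $\Gamma$ is closed under taking substrings. Thus, whenever a non-erasing substitution maps $t$ into $\Gamma$, it maps each block to a power of one letter.

For each block $t'$, introduce a predicate $R$ and an axiom with conclusion $R(t')$, whose premises are those on the variables of $t'$. The strings of $a_i^*$ satisfying $R$ are defined by a one-letter ESFS, obtained by deleting all axioms that contain another letter. By Corollary 10, the union of these $m$ languages is conjunctive. Replace the block by a fresh variable whose only premise asserts membership in this union, and append a conjunctive grammar for the union. The axioms for $R$ are then discarded.

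The resulting ESFS repeats no variable in a conclusion. For the original predicates, it proves only atoms provable from $E$. By induction on derivations, it proves all such atoms with arguments in $\Gamma$. It remains to intersect its language with the regular language $\Gamma$. Q.E.D.

## 5 Limits of the Elimination

### 5.1 Factors below One

The bound 1 in Theorem 9 is exact. Together with that theorem, the next one shows that $\mathcal D(\Lambda)=\mathcal D(\emptyset)$ holds if and only if every member of $\Lambda$ is at least 1.

**Theorem 12** *For every rational $\lambda$ with $0<\lambda<1$, the class $\mathcal D(\{\lambda\})$ contains a non-recursive set.*

*Proof.* Write $\lambda=\alpha/\beta$, and let $R\subseteq\mathbb N$ be recursively enumerable but not recursive. Baker and Book [3] prove that every recursively enumerable language is a homomorphic image of the intersection of two linear context-free languages. So
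$$\{0^j\mid j\in R\}=\varphi(L_1\cap L_2)$$
for a homomorphism $\varphi$ into $0^*$ and linear languages $L_1,L_2$. We may assume that neither language contains the empty string.

Choose a prime $p>2\beta$ so large that the letters of $L_1$ and $L_2$ can be identified with non-zero digits in base $p$. The languages
$$L_10^*,\qquad L_20^*,\qquad \{w\varphi(w)\mid w\text{ non-empty}\}$$
are linear, the last because $\varphi(w)$ is a string of zeros. By Proposition 2, the numbers whose notations lie in all three form a conjunctive set $A$. The set of valuations of members of $A$ is $R$.

Let $X$ be the least solution of $X\supseteq A$ and the inclusions
$$X\supseteq\lambda\big((X\cap U_c)\oplus G_e\big)\qquad(1\le c<p,\ \ 1\le e\le2\beta,\ \ p\nmid c+e).$$
By Lemma 4, these inclusions lead from a number $p^ju$ with unit part $u$ to $p^j\lambda(u+e)$, provided that this is an integer and $p\nmid u+e$. Since $\alpha,\beta<p$, the valuation is preserved. Hence every member of $X$ has its valuation in $R$.

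For any $u$, two values of $e$ in $[1,2\beta]$ make $u+e$ divisible by $\beta$. They differ by $\beta$, so at least one also satisfies $p\nmid u+e$. The new unit part is at most $\lambda u+2\alpha$, which is smaller than $u$ whenever $u>u_0:=2\alpha/(1-\lambda)$.

It follows that $j\in R$ if and only if $p^ju\in X$ for some $u\le u_0$ prime to $p$. A decision procedure for $X$ would therefore decide $R$. Q.E.D.

### 5.2 Systems without Conjunction

An ESFS differs from an SFS only in allowing several premises on one variable. A pumping argument of the usual kind shows that the collapse depends on this difference.

**Proposition 13** *Let $\mathcal S_k$ be the class of one-letter languages of $k$-bounded SFSs. For $k\ge3$, we have $\mathcal S_{k-1}\ne\mathcal S_k$ if and only if $k$ is prime.*

*Proof.* Over one letter concatenation is commutative. Hence an axiom of a $k$-bounded SFS decomposes into ground axioms, binary concatenations, and axioms $P(x^\ell)\leftarrow Q(x)$ with $\ell\le k$ prime. If $k$ is composite, all of these are $(k-1)$-bounded.

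Let $k$ be prime. The language $\{a^{k^n}\mid n\ge0\}$ belongs to $\mathcal S_k$. Suppose that a $(k-1)$-bounded SFS defines it. Take a derivation tree with the fewest nodes for a sufficiently long string of the language. Some path of this tree repeats a predicate. Let $x_0$ be the length at the lower occurrence.

Every variable has exactly one premise. So we may replace the lower subtree by any derivation for the same predicate, keeping all side subtrees. The length at the upper occurrence is then an affine function $f(x)=ux+v$ of the lower length. Here $v\ge0$, and $u$ is a product of positive integers less than $k$. Likewise, the length at the root is an increasing affine function $F$ of the upper length.

By minimality of the tree, $f(x_0)>x_0$. Hence the numbers $F(f^n(x_0))$ form a strictly increasing sequence of powers of $k$. The ratios of consecutive terms are integers divisible by $k$, and they converge to $u$. Thus $k\mid u$, which is impossible since $k$ is prime. Q.E.D.

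## 6 Concluding Remarks

Over one letter, recursive copying adds no expressive power once conjunction is available, and neither does scaling by any rational factor of at least 1. Thus a set can be shown to be conjunctive by defining it with any finite collection of such factors, without reference to positional notation.

For learning, Corollary 11 shows that the case $k=2$ of Sakakibara's algorithm already covers every ESFS language contained in $a_1^*\cdots a_m^*$ with distinct letters. Our translation introduces new predicates, about which the teacher would have to answer, and we have not proved a polynomial bound on its size. It therefore does not by itself give a faster learner for the original system.

Two questions are not settled here. The first is whether the translation can be made of polynomial size. The second is whether Corollary 10 extends to monadic hereditary systems with several variables in a premise. With predicates of arbitrary degree, hereditary systems define exactly the polynomial time languages [5].
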